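# The Price of Bounded Memory in Online MAP Inference of Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass MAP inference of size $k$ for determinantal point processes when the algorithm can hold only $m$ vectors. Known algorithms reach the approximation ratio $k^{O(k)}$ by letting $m$ grow with the length or the condition number of the stream. We prove that this growth is necessary, and we determine the best ratio without it. For $\mathrm{poly}(k)\le m\le 2^{k^{1/4}}$, the optimal ratio is $2^{\Theta(k^2/\log m)}$ for deterministic algorithms and $k^{\Theta(k\log k)}$ for randomized ones. The randomized ratio is attained in expectation by holding only $k$ vectors, but the algorithm must keep a record of what it discarded. We also obtain tight trade-offs for streams of bounded length or condition number. For deterministic streaming coresets of symmetric convex hulls in $\mathbb R^d$, we show that the optimal distortion is $2^{\Theta(d/\log m)}$.

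## 1 Introduction

Determinantal point processes (DPPs) are a standard model for choosing diverse subsets of data [Kulesza and Taskar, 2012]. Given vectors $v_1,\dots,v_n\in\mathbb R^d$, a DPP weights each subset $S$ by the square of the volume $\mathrm{vol}(S)$ of the parallelepiped it spans. Finding the most probable set of size $k$ thus amounts to attaining
$$\mathrm{OPT}(V)=\max_{S\subseteq V,\ |S|=k}\mathrm{vol}(S).$$
With the whole input available, ratio $2^{O(k)}$ is achievable in polynomial time [Nikolov, 2015].

In a stream, the known guarantees cost memory that is not bounded in terms of $k$. Mahabadi et al. [2020] obtain ratio $\tilde O(k)^{k/(2\epsilon)}$ with about $n^\epsilon k$ vectors. Bhaskara, Karbasi, Lattanzi and Zadimoghaddam [2020] remove the dependence on $n$. Their local search keeps replaced vectors in a *stash* and has ratio $k^{O(k)}$ with $O(k+\log\Delta)$ vectors, where $\Delta$ is a condition number. Their second algorithm trades $\Delta$ for an additive error $\eta$, and its memory grows with $\log(1/\eta)$.

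Some such dependence is forced in their model, where nothing leaves memory. Their work leaves open whether it is inherent in the problem. If vectors may be deleted, is a stash of size $\mathrm{poly}(k)$ enough? If not, what can bounded memory achieve?

We answer both questions. The table gives the optimal ratio with $m$ held vectors, for $k^C\le m\le2^{k^{1/4}}$ with $C$ an absolute constant. In the last column, $\ell\ge2$ and $m^\ell\le2^{\sqrt k}$.

| | All streams | Streams with $\min\{n,\,k+\log\Delta\}\le m^\ell$ |
|---|---|---|
| Deterministic | $2^{\Theta(k^2/\log m)}$ | $k^{\Theta(k\ell)}$ |
| Randomized | $k^{\Theta(k\log k)}$ | $k^{\Theta(k\log\ell)}$ |

The upper bounds hold in every dimension $d$, and the lower bounds hold for $d=k$. The upper bound $k^{O(k\ell)}$ follows from known algorithms. To our knowledge, the other seven bounds are new. They come from three results.

- A deterministic streaming algorithm, CASCADE, whose entire storage is independent of $n$ and $\Delta$. It also gives optimal coresets for symmetric convex hulls. (See Theorem 3.1.)
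- A randomized reduction that takes the square root of the memory at a cost of $O(k)^k$ in the ratio. Iterating it gives ratio $k^{O(k\log k)}$ with no stash. (See Theorem 3.3.)
- (Main contribution) Matching lower bounds. In particular, ratio $k^{O(k)}$ is impossible with $\mathrm{poly}(k)$ vectors, even with deletions, randomness and unlimited computation. (See Theorem 4.1.)

Our results concern memory. We make no claim about running time.

### 1.1 Related work

**Coresets for determinants.** Indyk et al. [2018] and Mahabadi et al. [2019] construct composable coresets with ratio $k^{O(k)}$, and the former prove this form optimal for composable coresets of polynomial size. For insertion-only streams, Mahabadi et al. [2020] prove a space lower bound for ratio $c^k$, for some constant $c>1$.

**Geometric streaming.** In fixed dimension, Chan [2006] maintains the $\epsilon$-kernels of Agarwal et al. [2004] in space independent of the stream, with costs at least exponential in the dimension. We borrow his idea that old points eventually form a lower-dimensional instance. In high dimension, Woodruff and Yasuda [2022], Makarychev et al. [2022, 2023] and Esfandiari et al. [2024] obtain polynomial space and distortion, assuming bounded integer entries or paying for a condition number. Our lower bounds show that coresets need such an assumption. The hard inputs have entries with many bits, so there is no conflict with these results.

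**Tools.** Hiding one of many nearly orthogonal vectors is a familiar device for lower bounds [Agarwal and Sharathkumar, 2015, Indyk et al., 2018, Woodruff and Yasuda, 2022]. We add a way to nest it while reusing dimensions. The square-root reduction adapts the sampling of Clarkson [1995], with the counting argument of Gärtner and Welzl [2001]. Our use of tensor powers follows Barvinok [2014].

## 2 Preliminaries

Logarithms are in base 2, and $k$ exceeds a suitable constant. Stream vectors are distinguished by position, and $V_t=\{v_1,\dots,v_t\}$.

An algorithm with *memory* $m$ holds sets $S_t\subseteq S_{t-1}\cup\{v_t\}$ with $|S_t|\le m$, and picks its solution from $S_t$. It has *ratio* $\alpha$ if $\mathbb E[\mathrm{OPT}(S_t)]\ge\mathrm{OPT}(V_t)/\alpha$ for every fixed stream and every $t$. It may also keep arbitrary *notes*, but it can never select a discarded vector. It is *forgetful* if its state consists only of the held vectors and $m$ further bits. The time and the random coins are always available.

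As in Bhaskara et al., $\Delta$ is $\mathrm{OPT}(V_n)$ divided by the volume of the first $k$ linearly independent vectors. A stream is *$N$-bounded* if $\min\{n,k+\log\Delta\}\le N$.

We write $\mathrm{ac}(X)$ for the convex hull of $X\cup-X\cup\{0\}$ and $\mathbb B$ for the Euclidean unit ball. For a linear functional $f$, let $f(X)=\max_{v\in X}|f(v)|$. For a subspace $H$, let $\mathrm{ht}_H(X)=\max_{v\in X}\mathrm{dist}(v,H)$. The *$q$-width* of $X$ is $w_q(X)=\min_{\dim H\le q}\mathrm{ht}_H(X)$. Maxima over empty sets are zero.

**Definition 2.1** (after Mahabadi et al. [2019]). *A set $S$ is an $\alpha$-coreset for $X$ if $\mathrm{ht}_H(X)\le\alpha\,\mathrm{ht}_H(S)$ for every subspace $H$ of dimension $k-1$. We do not require $S\subseteq X$.*

Coreset factors multiply under composition. An $\alpha$-coreset satisfies $\mathrm{OPT}(X)\le\alpha^k\,\mathrm{OPT}(S)$: replace the optimal vectors one at a time, each by the vector of $S$ farthest from the span of the other $k-1$.

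**Lemma 2.2** [Mahabadi et al., 2019]. *Let $Q$ consist of $k$ independent vectors. If no exchange of a member of $Q$ for $v$ more than doubles the volume, then $Q$ is a $4k$-coreset for $\{v\}$.*

By Cramer's rule, the same holds when $|Q|<k$ and $v\in\mathrm{span}\,Q$. Let $c(X)$ be the subset of $X$ of size $\min\{k,\mathrm{rank}\,X\}$ with largest volume, with ties broken by position. It is a $4k$-coreset for $X$.

**The filter.** We use the acceptance rule of Bhaskara et al. Maintain a set $Q$. If $|Q|<k$ and $v\notin\mathrm{span}\,Q$, accept $v$ and add it to $Q$. Otherwise accept $v$ only if an exchange more than doubles $\mathrm{vol}(Q)$, and make that exchange. At most $k+\log\Delta$ vectors are accepted, and by Lemma 2.2 they form a $4k$-coreset for the stream.

Feed the accepted vectors to the merge-and-reduce tree of Mahabadi et al. [2020], with fan-in $\lfloor\sqrt m\rfloor$ and $c(\cdot)$ applied at each node. On an $m^\ell$-bounded stream the depth is $O(\ell)$. This gives the ratio $k^{O(k\ell)}$ in the table, with $O(k\ell\sqrt m)\le m$ vectors.

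## 3 Online volume maximization with bounded memory

### 3.1 A deterministic algorithm

**Theorem 3.1.** *There is a constant $C$ such that deterministic algorithms with memory $m$, and with notes of $O(md)$ real numbers, achieve the following on every stream in $\mathbb R^d$.*

1. *If $k^C\le m\le2^{k^{1/4}}$, ratio $2^{O(k^2/\log m)}$.*
2. *If $d^C\le m\le2^d$, the containment $V_t\subseteq2^{O(d/\log m)}\,\mathrm{ac}(S_t)$ at all times.*

A *$(b,\rho,m)$ hull algorithm* is a deterministic algorithm for streams in $\mathbb R^b$ that maintains $V_t\subseteq\rho\,\mathrm{ac}(S_t)$ with storage $m$. Here *storage* counts both held vectors and notes, measured in vectors. Keeping the longest vector is a $(1,1,1)$ hull algorithm.

Fix an integer $r\ge1$, which plays the role of the logarithm of the memory. For a dimension $q\ge1$, put
$$x=q/r,\qquad\gamma=(1+x^2)^9,\qquad\Xi=q\cdot2^{\,r\sqrt{\min\{x,1/x\}}}.\tag{1}$$
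The following theorem raises the dimension from $b$ to $q$.

**Theorem 3.2.** *Suppose we have a $(b,\rho,m)$ hull algorithm. Let $j$ satisfy $jb\ge2q$, or let $j=2$ and $q<2b$. Put $\rho'=(1+r^{-2})(\gamma\rho)^j$. On any stream in $\mathbb R^d$ with $d\ge b$, CASCADE maintains*
$$V_t\subseteq\rho'\,\mathrm{ac}(S_t)+\beta\sigma_t\mathbb B,\qquad\sigma_t=\max_{s\le t}w_q(S_{s-1}\cup\{v_s\}),\tag{2}$$
*where $\log\beta=O(b^2+\log(\rho'jr))$. Its storage is $m\cdot(jbr\,\Xi\log2\rho')^{O(1)}$.*

**Algorithm outline.** CASCADE has $j$ stages, and each stage divides its input into *runs*. A run lasts while its vectors occupy fewer than $b$ dimensions beyond those of the older held vectors, up to a small error. During that time, copies of the $b$-dimensional algorithm summarize the run with loss $\gamma\rho$. When a run ends, the summary of the previous run moves to the next stage. If the last stage ever ended a run, the held vectors would have $q$-width above $\sigma_t$, which is impossible. So no vector is summarized more than $j$ times, however long the stream is. Section A gives the details.

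### 3.2 A randomized algorithm

**Theorem 3.3.** *In every dimension there are randomized algorithms with the following guarantees.*

1. *Memory $k$ and ratio $k^{O(k\log k)}$.*
2. *Memory $k^4$ and, at any fixed time, a $k^{O(k\log k)}$-approximate solution with probability at least $1-ke^{-k/8}$.*
3. *Memory $m\ge k^8$ and, on $m^\ell$-bounded streams with $\ell\ge2$, a $k^{O(k\log\ell)}$-approximate solution with the same probability.*

**Algorithm outline.** We simulate, in the notes, an algorithm that holds a large set $A_t$. A random sample of $A_t$ represents all but a few of its members. The difficulty is that $A_t$ loses elements, so a vector that we discarded can cease to be represented by the sample. We therefore give every $v\in A_t$ a *proxy* $P(v)$, the last set that represented it, and hold that proxy for as long as it is needed.

---
**Algorithm 1** Square-root reduction (THIN)

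**Input:** sets $A_t\subseteq A_{t-1}\cup\{v_t\}$ and a probability $p$

For each arriving vector $v_t$:

1. Mark $v_t$ independently with probability $p$, and set $P(v_t)\leftarrow\{v_t\}$.
2. Let $R$ be the set of marked members of $A_t$.
3. For each unmarked $v\in A_t$ with $v\notin c(R\cup\{v\})$, set $P(v)\leftarrow c(R\cup\{v\})$.
4. Hold $A'_t=\bigcup_{v\in A_t}P(v)$.

---

**Lemma 3.4.** *Suppose $\mathbb E|A_t|\le s$ for all $t$, where $s\ge k^2$, and let $p=k/\sqrt s$. Then $A'_t\subseteq A'_{t-1}\cup\{v_t\}$, the set $A'_t$ is always a $4k$-coreset for $A_t$, and $\mathbb E|A'_t|\le2k\sqrt s$.*

Theorem 3.2 supplies a starting algorithm with $2^{O(k^{3/2})}$ vectors, so $O(\log k)$ reductions bring the expected memory down to $8k^2$. A final rounding makes the memory bound hold always. The proofs are in Section B.

## 4 Lower bounds

**Theorem 4.1.** *There is a constant $c_0>0$ such that the following hold for algorithms with memory $m\ge k$ on streams in $\mathbb R^k$.*

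1. *If $m\le2^{k^{1/4}}$, every randomized algorithm has ratio $k^{\Omega(k\log k)}$.*
2. *If $m\le2^{c_0k}$, every deterministic algorithm has ratio $2^{\Omega(k^2/\log m)}$. If it maintains $V_t\subseteq\rho\,\mathrm{ac}(S_t)$, then $\rho\ge2^{\Omega(k/\log m)}$.*
3. *Let $m\ge k^{10}$, $\ell\ge2$ and $m^\ell\le2^{\sqrt k}$. On streams with both $n$ and $k+\log\Delta$ at most $m^\ell$, randomized algorithms have ratio $k^{\Omega(k\log\ell)}$ and deterministic algorithms have ratio $k^{\Omega(k\ell)}$.*
4. *The deterministic bounds on the ratio in parts 2 and 3 also apply to any approximation factor that a forgetful randomized algorithm achieves with probability $1/2$.*

By part 3, for $k^{\omega(1)}\le N\le2^{\sqrt k}$, ratio $k^{O(k)}$ on $N$-bounded streams requires $N^{\Omega(1)}$ vectors. In this range, polynomial dependence on $n$ or on $\log\Delta$ is unavoidable.

**Outline.** Present more than $m$ nearly orthogonal unit vectors in a small block of coordinates. Then collapse the block onto the direction of a vector that the algorithm did not keep. That vector retains length 1, while every held vector shrinks by a factor $\mu$. The adversary simulates the collapse by stretching all future vectors, after which the block can be used again.

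The entire episode now acts like a single vector of which the algorithm received only a $\mu$ fraction. We use such episodes as the vectors of a second block, and so on. With $h$ blocks the loss is $\mu^h$, and we inflict it on at least $k/2$ separate coordinates.

**Why does randomness help?** A randomized algorithm sometimes keeps the right vector by luck. With notes, it can recognize the lucky episodes and favor them. To prevent this, each level must have more vectors per episode than it has episodes. That leaves room for $\log\ell$ levels in place of $\ell$. Against a forgetful algorithm, we can instead omit the right vector from almost every episode without being detected. The proofs are in Section C.

## 5 Conclusion

We determined, up to constants in the exponent, how well one-pass MAP inference can be approximated with a bounded number of held vectors. Two algorithmic questions remain: whether these ratios are attainable with polynomial update time, and whether memory exactly $k$ gives ratio $k^{O(k\log k)}$ with constant probability.

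# Supplementary Material

## A Analysis of CASCADE – Full proofs

Each run uses two subroutines. The first gives low-dimensional coordinates to the vectors. The second summarizes them in those coordinates.

### A.1 The embedding lemma

**Lemma A.1.** *Fix a subspace $Z\subseteq\mathbb R^d$, and let $\beta_0=4\cdot5^{b^2}$. There is a procedure that keeps a list of at most $b$ input vectors and behaves as follows. Each vector $v$ arrives with a compact symmetric convex set $F$ whose span contains $v$ and the list. The procedure either assigns $v$ a permanent surrogate $\tilde v\in Z\oplus\mathbb R^{b-1}$, or overflows and stops.*

1. *At an overflow, the list is $z_1,\dots,z_b$ with $z_b=v$. There are functionals $f_1,\dots,f_b$ vanishing on $Z$ such that $(f_i(z_{i'}))$ is the identity matrix and $f_i(F)\le1$.*
2. *At all times there is a linear map $\Phi:Z\oplus\mathbb R^{b-1}\to\mathbb R^d$, equal to the identity on $Z$, with $v-\Phi\tilde v\in\beta_0\bar F$ for every $v$ that has a surrogate. Here $\bar F$ is any convex set containing all the sets $F$ so far.*

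*Proof.* The first $b-1$ vectors form the list and receive the standard basis of $\mathbb R^{b-1}$ as surrogates. The list is kept in order of arrival. Its surrogates will always be independent modulo $Z$, and $\Phi$ sends each of them to its original.

Append each later vector as $z_b$, and look for $a\in\mathbb R^b$ with $\|a\|_\infty=1$ and $\sum a_iz_i\in Z+F$. If none exists, overflow. In that case $\sum a_iz_i\in Z+F$ implies $\|a\|_\infty<1$. The $z_i$ are therefore independent modulo $Z$, and Hahn–Banach extends their coordinate functionals as part 1 requires.

Otherwise, if $a_b=0$, perturb it slightly. We then have $a_b\ne0$, $\|a\|_\infty=1$ and
$$\textstyle\sum_ia_iz_i=\zeta+e,\qquad\zeta\in Z,\quad e\in2F.$$
Define $\tilde z_b$ by $\sum a_i\tilde z_i=\zeta$. Let $\Gamma=5^b$, and delete from the list the vector $z_l$ that maximizes $(\Gamma/5)^l|a_l|$. This choice gives
$$\Gamma^i|a_i|\le5^{i-l}\,\Gamma^l|a_l|\quad\text{for all }i,\qquad|a_l|\ge\Gamma^{-l}.\tag{3}$$
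Since $a_l\ne0$, the remaining surrogates are independent modulo $Z$.

For part 2, fix $v$ and track a representation $\tilde v=\zeta_v+\sum y_i\tilde z_i$ with $\zeta_v\in Z$, together with the vector $\hat v=\zeta_v+\sum y_iz_i$. When $v$ is appended, $y$ is a standard basis vector and $\hat v=v$. After each step, $\hat v=\Phi\tilde v$. Deleting $z_l$ replaces $y$ by $y-(y_l/a_l)a$ and changes $\hat v$ by $-(y_l/a_l)e$.

Consider the potential $\sum\Gamma^i|y_i|$, which starts at most at $\Gamma^b$. The deletion removes the term $\Gamma^l|y_l|$ and moves all later entries down one position. By (3), the other terms increase in total by at most
$$\Gamma^l|y_l|\Big(\sum_{i<l}5^{i-l}+\Gamma^{-1}\sum_{i>l}5^{i-l}\Big)\le\tfrac12\Gamma^l|y_l|.$$
So the potential falls by at least $\frac12\Gamma^l|y_l|\ge\frac12|y_l/a_l|$. The numbers $|y_l/a_l|$ therefore sum to at most $2\Gamma^b$ over all steps, and $v-\hat v\in4\Gamma^b\bar F$. ∎

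### A.2 The section lemma

**Lemma A.2.** *Suppose we have a $(b,\rho,m)$ hull algorithm. Let $A$ be a compact symmetric convex set spanning a space $Z$ of dimension at most $q$, and let $\Lambda\ge2$. There is a procedure for streams in $Z\oplus\mathbb R^{b-1}$ that holds a set $S$ of at most $m\,\Xi^{O(1)}\log\Lambda$ vectors. With $K=\mathrm{ac}(S\cup A)$, all vectors received lie in $\gamma\rho K$ after every step. The procedure stops after the first step at which $K\cap Z\not\subseteq\Lambda A$.*

*Proof.* If $Z=\{0\}$, run the hull algorithm. Otherwise, with $x$ as in (1), let $p=q$ if $x\le1$ and $p=\lceil r/x\rceil\le q$ if $x>1$. Put $D=\binom{q+p}p$ and $\nu=(2D)^{1/p}$.

For $x\le1$, we have $\nu\le4$ and $\log D\le2rx$. For $x>1$, we have $\nu\le2e(1+q/p)\le2e(1+x^2)$. In that case either $p=1$ and $D=q+1$, or $p\le2r/x$ and $\log D=O(r/\sqrt x)$. Thus $D\le\Xi^{O(1)}$ always.

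*Two facts.* Let $C$ be a symmetric convex body in a space of dimension at most $q$. The tensors $c^{\otimes p}$ with $c\in C$ span the symmetric power, which has dimension $D'\le D$. Choose $c_1,\dots,c_{D'}\in C$ whose tensors have the largest absolute determinant, and call this value $\mathrm{Vol}_p(C)$.

(i) By Cramer's rule, each $c\in C$ has $c^{\otimes p}=\sum a_ic_i^{\otimes p}$ with $|a_i|\le1$. Hence $|f(c)|^p\le D\max_i|f(c_i)|^p$ for all $f$, and so $C\subseteq\nu\,\mathrm{ac}\{c_i\}$.

(ii) If $C\subseteq C'\not\subseteq\nu C$, then $\mathrm{Vol}_p(C')\ge2\,\mathrm{Vol}_p(C)$. To see this, take $c\in C'$ and $f$ with $f(C)\le1$ and $f(c)>\nu$. The expansion of $c^{\otimes p}$ has $\sum|a_i|>\nu^p=2D$, so some $|a_i|>2$. Exchange that $c_i$ for $c$.

*The procedure.* We work in epochs. At the start of an epoch, let $C=K\cap Z$ and $C^\circ=\{g\in Z^*:g(C)\le1\}$. Choose $G\subseteq C^\circ$ as follows.

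- If $x\le1$, let $G$ be an $\epsilon$-net of $C^\circ$ in the norm $g\mapsto g(C)$, with $\epsilon=x^2/16$ and $|G|\le(3/\epsilon)^q$.
- If $x>1$, use (i) to get $|G|\le D$ and $C^\circ\subseteq\nu\,\mathrm{ac}(G)$.

In both cases $|G|\le\Xi^{O(1)}$. For each $g\in G$, start a copy of the hull algorithm that sees $(\zeta,y)\in Z\oplus\mathbb R^{b-1}$ as $(g(\zeta),y)\in\mathbb R^b$. The set $S$ consists of the vectors held by these copies and the vectors frozen in earlier epochs.

If adding a new vector to $S$ would make $K\cap Z\not\subseteq\nu C$, add it, freeze all of $S$, and end the epoch. Otherwise give the vector to every copy. Within an epoch we thus have $C\subseteq K\cap Z\subseteq\nu C$. Every epoch starts with $A\subseteq C\subseteq\Lambda A$, so by (ii) there are at most $1+pD\log\Lambda$ epochs. This bounds $|S|$.

*The guarantee.* Let $U$ be the set of vectors given to the copies in the current epoch. It suffices to show $U\subseteq\gamma\rho K$, since $S$ is frozen when the epoch ends. The copies ensure that
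$$f(U)\le\rho f(K)\quad\text{whenever }f|_Z\text{ is a multiple, possibly zero, of some }g\in G.\tag{4}$$
Take any $f$ with $f(K)\le1$. Then $f|_Z\in C^\circ$.

Suppose $x\le1$, and let $\theta=\sup\{f(U):f(K)\le1\}$. This is finite, because by (4) a functional vanishing on $K$ vanishes on $U$. Choose $g\in G$ within $\epsilon$ of $f|_Z$. Since $K\cap Z\subseteq4C$, Hahn–Banach extends $f|_Z-g$ to a functional $f'$ with $f'(K)\le4\epsilon$. Applying (4) to $f-f'$ gives $f(U)\le\rho(1+4\epsilon)+4\epsilon\theta$. Hence
$$\theta\le\rho\,\frac{1+4\epsilon}{1-4\epsilon}\le\rho(1+x^2).$$

Suppose $x>1$. Write $f|_Z=\sum a_gg$ with $\sum|a_g|\le\nu$, and extend each $g$ to $\hat g$ with $\hat g(K)\le\nu$. The functional $f-\sum a_g\hat g$ vanishes on $Z$ and is bounded by $1+\nu^2$ on $K$. By (4), $f(U)\le\rho(1+2\nu^2)\le\gamma\rho$. ∎

### A.3 Proof of Theorem 3.2

Set
$$\lambda=\gamma\rho,\quad Q=jb,\quad\delta=\frac1{6r^2j\beta_0\lambda^j},\quad R=\frac{4Q^2}\delta,\quad\beta=\frac R\delta,\quad\Lambda=\frac{2^{q+2}\rho'R}\delta,$$
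$$F_t=\delta\,\mathrm{ac}(S_{t-1}\cup\{v_t\})+R\sigma_t\mathbb B,\qquad\bar F_t=\delta\,\mathrm{ac}(V_t)+R\sigma_t\mathbb B.$$
The algorithm knows $F_t$. The set $\bar F_t$ contains $F_s$ for all $s\le t$ and is used only in the analysis.

---
**Algorithm 2** CASCADE

Each $v_t$ is given to stage 1. Stage $i\le j$ holds the vectors of its current run and a set $P_i$, initially empty. When it receives a vector during step $t$, it does the following.

1. If no run is active, start one. Let $O$ consist of $P_i$ and everything held by later stages. Project $O$ onto a subspace $H$ with $\dim H\le q$ and $\mathrm{ht}_H(O)\le\sigma_t$. Let $A_0$ be the symmetric convex hull of the projections, and let $Z_0=\mathrm{span}\,A_0$. Begin phase $0$.
2. In phase $l$, give the vector and $F_t$ to the procedure of Lemma A.1 for $Z_l$. If a surrogate is produced, give it to the procedure of Lemma A.2 for $A_l$. The run holds the list of the first procedure and the originals of the surrogates held by the second.
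3. If the second procedure stops, choose $\xi_l\in(K\cap Z_l)\setminus\Lambda A_l$. Choose $g\in Z_l^*$ with $g(A_l)\le1$ maximizing $g(\xi_l)$. Set $Z_{l+1}=\ker g$ and $A_{l+1}=A_l\cap Z_{l+1}$. Keep the current holdings for the rest of the run, and begin phase $l+1$ with fresh procedures.
4. If the first procedure overflows, end the run. Its holdings become the new $P_i$. Immediately give the vectors of the old $P_i$, one at a time, to stage $i+1$.

---

**Space complexity.** Each new phase lowers $\dim Z_l$, so a run has at most $q+1$ phases. It holds at most $(q+1)(b+m\,\Xi^{O(1)}\log\Lambda)$ vectors, and each stage holds two such sets. The notes of a stage are the projected set $O$, a basis of $Z_l$, the surrogates of held vectors, the set $G$, and the notes of its copies. Since $\log\Lambda=O(q+b^2+\log(\rho'jr))$, the storage bound follows. The bound on $\beta$ is immediate.

**Claim 1.** *If stage $j$ has not ended a run by the end of step $t$, then (2) holds at time $t$.*

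*Proof.* Consider a run of stage $i$, with current or final holdings $P$. We have $A_0\subseteq\mathrm{ac}(O)+\sigma_t\mathbb B$. So in each phase the map $\Phi$ of Lemma A.1 and the set $K$ of Lemma A.2 satisfy
$$\Phi K\subseteq\mathrm{ac}(P\cup O)+2\beta_0\bar F_t.\tag{5}$$
Surrogates lie in $\lambda K$, and a vector that causes an overflow belongs to $P$. Hence every vector of the run lies in $\lambda\,\mathrm{ac}(P\cup O)+3\lambda\beta_0\bar F_t$.

Let $V^i$ be everything received by stage $i$, with $V^{j+1}=\emptyset$. Then $P\cup O\subseteq S_t\cup V^{i+1}$, so for every functional $f$,
$$f(V^i)\le\lambda\max\{f(S_t),f(V^{i+1})\}+3\lambda\beta_0f(\bar F_t).$$
Unrolling this and substituting $\delta$ gives
$$f(V_t)\le\lambda^jf(S_t)+3j\lambda^j\beta_0f(\bar F_t)=\lambda^jf(S_t)+\frac{f(V_t)+\beta\sigma_tf(\mathbb B)}{2r^2}.$$
Rearranging yields $f(V_t)\le\rho'f(S_t)+\beta\sigma_tf(\mathbb B)$ for all $f$, which is (2). ∎

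**Claim 2.** *Stage $j$ never ends a run.*

*Proof.* Suppose it first does so during step $t$. Claim 1 at time $t-1$ gives $\bar F_t\subseteq2\rho'F_t$. At this moment each earlier stage has just ended a run, also during step $t$, and is passing on its old summary.

Consider any one of these $j$ runs. Each $\xi_l$ is fixed by the map $\Phi$ of its phase, so (5) gives
$$\xi_l\in(\delta^{-1}+2\beta_0)\bar F_t\subseteq(4\rho'/\delta)F_t.$$
In step 3 of the algorithm, $g(\xi_l)$ is the norm of $\xi_l$ with unit ball $A_l$, which exceeds $\Lambda$. Subtracting $g(a)\xi_l/g(\xi_l)$ from $a\in A_l$ shows that
$$A_l\subseteq2A_{l+1}+\Lambda^{-1}\mathrm{ac}\{\xi_l\}.$$
Let $Z$ be the subspace of the last phase. Iterating at most $q$ times gives $A_0\subseteq Z+R^{-1}F_t$, by the choice of $\Lambda$. Therefore
$$O\subseteq A_0+\sigma_t\mathbb B\subseteq Z+(2/R)F_t.\tag{6}$$

Each of the $j$ overflows provides $b$ vectors of $S_{t-1}\cup\{v_t\}$ and $b$ functionals bounded by 1 on $F_t$. Let $M$ be the $Q\times Q$ matrix of values of these functionals on these vectors, arranged in blocks by stage. Its entries are at most $1/\delta$ in absolute value, and its diagonal blocks are identities.

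For $i'>i$, the vectors of stage $i'$ belong to the set $O$ of the run of stage $i$. Indeed, they were either in later stages when that run began, or in the old $P_i$. By (6), the entries above the diagonal blocks are at most $2/R$ in absolute value. Replace them by zero to get $M_0$. Then $\det M_0=1$ and $\|M_0\|\le Q/\delta$.

All $Q$ vectors lie within $\sigma_t$ of a subspace of dimension at most $q$. Projecting them onto it changes each entry of $M$ by at most $1/R$ and leaves rank at most $q$. So the $(q+1)$-st singular value of $M_0$ satisfies
$$s_{q+1}\le3Q/R<\delta/Q\le\|M_0\|^{-1}.$$
If $Q\ge2q$, this contradicts $1=\det M_0\le\|M_0\|^q\,s_{q+1}^{Q-q}$, since $\|M_0\|\ge1$. If $j=2$, then $M_0^{-1}$ is $M_0$ with its off-diagonal block negated. Thus $\|M_0^{-1}\|=\|M_0\|$ and every singular value is at least $\|M_0\|^{-1}$, again a contradiction. ∎

The two claims prove Theorem 3.2.

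### A.4 Proof of Theorem 3.1

When $d=q$ we have $\sigma_t=0$, so Theorem 3.2 produces a hull algorithm. Starting from dimension 1, apply it with $j=4$ and $q=2$. Then apply it repeatedly with $j=2$ and $q=2b-1$. This gives $(b_i,\rho_i,m_i)$ hull algorithms with $b_i=2^i+1$ and
$$\log\rho_{i+1}\le2\log\rho_i+19\log(1+b_{i+1}^2/r^2).$$
Splitting each of the following sums at $2^l\approx r$, we get
$$2^{-i}\log\rho_i=O\Big(\sum_{l\ge0}2^{-l}\log(1+4^{l+1}/r^2)\Big)=O(1/r),$$
$$\log m_i=O\Big(\sum_{l\le i}\Big[\log(b_lr)+r\sqrt{\min\{b_l/r,\,r/b_l\}}\Big]\Big)=O\big(r+\log^2(b_ir)\big).$$

For part 1, let $\log k\le r\le k^{1/4}$, and choose $b=b_i\in[r\log k,\,2r\log k]$. Since $b\le2r^2$, we have $m_i=2^{O(r)}$. Apply Theorem 3.2 to the actual stream with $q=k-1$ and $j=\lceil2k/b\rceil$. The storage is $2^{O(r)}$, and
$$\log\rho'=O\big((k/b)(\log k+b/r)\big)=O(k/r),\qquad\log\beta=O(r^2\log^2k+k/r)=O(k/r).$$

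In addition to $S_t$, hold a set $S_{s-1}\cup\{v_s\}$ attaining $\sigma_t$. Its height over any $(k-1)$-dimensional subspace is at least $\sigma_t$. By (2), the union of the two sets is a $(\rho'+\beta)$-coreset for $V_t$, so the ratio is $2^{O(k^2/r)}$. Finally, take $r=\lfloor c\log m\rfloor$ for a small constant $c$, and take $C$ large enough that $r\ge\log k$.

For part 2, the same choice gives $\log d\le r\le d$. If $2r\log d\le d$, repeat the construction with $d$ in place of $k$ and with $q=d$. Then $\sigma_t=0$ and $\beta$ plays no role. Otherwise use the first $b_i\ge d$, for which $b_i\le2d\le4r^2$. Either way the storage is $2^{O(r)}$ and the distortion is $2^{O(d/r)}$. ∎

**Corollary A.3.** *In every dimension, a deterministic algorithm maintains a $k^{O(1)}$-coreset for $V_t$ with $2^{O(k^{3/2})}$ vectors.*

*Proof.* Apply Theorem 3.2 with $b=1$, $q=k-1$, $j=2k$ and $r=k^2$. Then $\rho'=O(1)$, $\beta=k^{O(1)}$ and $\Xi\le k\,2^{k^{3/2}}$. Also hold a set attaining $\sigma_t$, as above. ∎

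## B The randomized algorithm – Full proofs

*Proof of Lemma 3.4.* A marked vector is always its own proxy, so $R\subseteq A'_{t-1}\cup\{v_t\}$. Every proxy at time $t$ is a subset of $R$, or $\{v_t\}$, or the unchanged proxy of a member of $A_{t-1}$. This proves the inclusion. By Lemma 2.2, $P(v)$ is always a $4k$-coreset for $\{v\}$.

To bound the size, condition on $A_t$, which is independent of the marks. Call $v\in A_t$ *exposed* if it is unmarked and $v\in c(R\cup\{v\})$. The set $R\cup\{v\}$ does not depend on the mark of $v$, so
$$\Pr[v\text{ is exposed}]=\frac{1-p}p\,\Pr[v\in c(R)].$$
Since $|c(R)|\le k$, at most $k/p$ vectors are exposed in expectation. Only their proxies can contain vectors outside $R$. Hence $\mathbb E|A'_t|\le ps+k^2/p=2k\sqrt s$. ∎

*Proof of Theorem 3.3.* Start from an algorithm that holds an $\alpha_0$-coreset of size at most $s_0$, and apply Lemma 3.4 a total of $h$ times with independent marks. By induction, the resulting sets $A_t$ are always $\alpha$-coresets for $V_t$ and have expected size at most $s$, where
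$$\alpha=\alpha_0(4k)^h,\qquad s=4k^2s_0^{2^{-h}}.$$

*Rounding to a hard memory bound.* Let $\pi_t(v)=\Pr[v\in A_t]/s$. These numbers are determined by $v_1,\dots,v_t$ and sum to at most 1. For each $v$ they do not increase after $v$ arrives.

A *slot* holds at most one vector. At time $t$, a slot holding $v$ keeps it with probability $\pi_t(v)/\pi_{t-1}(v)$. If the slot is then empty, it takes $v_t$ with probability
$$\frac{\pi_t(v_t)}{1-\sum_{v\in V_{t-1}}\pi_t(v)}\le1.$$
By induction, the slot holds $v$ with probability exactly $\pi_t(v)$. The algorithm runs $k$ groups of $g$ slots, all independent.

*Approximation.* Fix $u\in V_t$ and a subspace $H$ of dimension $k-1$. The set of $v$ with $\mathrm{dist}(v,H)\ge\mathrm{dist}(u,H)/\alpha$ always meets $A_t$. So each slot holds such a vector with probability at least $1/s$.

Take an optimal set $\{u_1,\dots,u_k\}$. For $i=1,\dots,k$, let $H$ be the span of the current vectors other than $u_i$, and try to replace $u_i$ by such a vector from group $i$. The subspace $H$ depends only on earlier groups. All replacements therefore succeed with probability at least
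$$\big(1-(1-1/s)^g\big)^k\ge\max\{s^{-k},\ 1-ke^{-g/s}\}.$$
When they do, the held vectors contain a set of volume at least $\alpha^{-k}\,\mathrm{OPT}(V_t)$.

*Parameters.* For parts 1 and 2, start from Corollary A.3 and let $h=\lceil\log\log s_0\rceil=O(\log k)$. Then $s\le8k^2$ and $\alpha=k^{O(\log k)}$. Taking $g=1$ gives ratio $(s\alpha)^k=k^{O(k\log k)}$. Taking $g=k^3$ gives $g/s\ge k/8$.

For part 3, start from the vectors accepted by the filter, so that $s_0=m^\ell$ and $\alpha_0=4k$. With $h=\lceil\log2\ell\rceil$ we get $s\le4k^2\sqrt m$ and $\alpha=k^{O(\log\ell)}$. Taking $g=\lfloor m/k\rfloor$ again gives $g/s\ge k/8$. ∎

## C Lower bounds – Full proofs

### C.1 The hard streams

Fix $h\ge1$, integers $B_1,\dots,B_h\ge2$ and $\mu\in[1/k,1/2]$ such that
$$16\,h\ln\max_jB_j\le\mu^2k.\tag{7}$$
Let $w=\lfloor k/2h\rfloor$ and $k'=k-hw\ge k/2$. Consider a forest of $k'$ ordered trees of height $h$, in which each node of height $j$ has $B_j$ children. It has $n_0=k'\prod_jB_j\le ke^{k/64}$ leaves.

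Each internal node has a *pointer* to one of its children, and each leaf is *present* or *absent*. The *target* of a tree is the leaf reached by following pointers from the root. A leaf is *faint* if no edge on its path from the root is a pointer. A node is *finished* once its last leaf has been listed.

**Lemma C.1.** *For every choice of pointers and present leaves there is a stream in $\mathbb R^k$ consisting of $k$ fixed vectors, then one vector per leaf from left to right (zero if the leaf is absent), then $hw$ closing vectors. For a number $U>0$ independent of these choices, the following hold.*

1. *The vector of a present leaf depends only on the pointers of nodes finished before it.*
2. *If all targets are present, then $\mathrm{OPT}(V_n)\ge U/2$.*
3. *Let $S\subseteq V_n$. If in $g$ of the trees every present leaf in $S$ is faint, then $\mathrm{OPT}(S)\le2\mu^{hg}U$.*
4. *Both $n$ and $k+\log\Delta$ are at most $k^4\prod_jB_j$.*

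*Proof.* Write $\mathbb R^k=X_1\oplus\dots\oplus X_h\oplus Y$ as a sum of coordinate blocks, where $\dim X_j=w$ and $Y$ has basis $y_1,\dots,y_{k'}$. Let $\|\cdot\|$ be the sum of the Euclidean norms of the blocks. It dominates the Euclidean norm.

In $X_j$, choose $B_j$ unit vectors whose pairwise inner products are at most $\mu$ in absolute value. Normalized random sign vectors work: by Hoeffding's inequality the failure probability is below $B_j^2e^{-w\mu^2/2}$, which is at most 1 by (7) and $w\ge k/4h$. Label the children of every height-$j$ node with these vectors, and label the $i$-th root with $y_i$. Write $a_u$ for the label of $u$.

*The collapses.* Let $u$ have height $j$ and point to $u'$. Define $T_u$ to be the identity on every block other than $X_j$, and
$$T_uz=\langle z,a_{u'}\rangle\,a_u\qquad(z\in X_j).$$
Since $a_u$ lies in another block, $T_u$ is a projection with kernel of dimension $w$. It is a contraction for $\|\cdot\|$. Put
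$$\epsilon=\frac{\mu^h}{4k^2n_0},\qquad T'_u=(1-\epsilon)T_u+\epsilon I.$$
Then $T'_u$ is a contraction, $\|T'_u-T_u\|\le2\epsilon$, and $\det T'_u=\epsilon^w$.

*The stream.* Begin with $\epsilon e_1,\dots,\epsilon e_k$ and set $G=I$. Traverse the forest in post-order. At a present leaf $u$, emit $G^{-1}a_u$. At an absent leaf, emit $0$. At an internal node $u$, replace $G$ by $T'_uG$. At the end, emit $G^{-1}e$ for each coordinate vector $e$ of $X_1\oplus\dots\oplus X_h$. Part 1 is immediate.

*Normalization.* Apply the final $G$ to the whole stream. This divides all volumes by $U=1/\det G$, which does not depend on the choices. A present leaf becomes its label multiplied by all later maps $T'_u$. Define its *ideal* vector by using the maps $T_u$ instead. The ideal vectors of the first $k$ vectors and of absent leaves are zero, and those of the closing vectors are the coordinate vectors $e$. There are fewer than $n_0$ maps, all contractions. So each normalized vector is within $2\epsilon n_0=\mu^h/2k^2$ of its ideal vector.

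Let a present leaf $u_0$ in tree $i$ have ancestors $u_1,\dots,u_h$. After $T_{u_j}$ is applied, its ideal vector is a multiple of $a_{u_j}$. For $j<h$ this lies in $X_{j+1}$, which is fixed by all maps until $T_{u_{j+1}}$, since they have height at most $j$. For $j=h$ it lies in $Y$, which is fixed by all maps. The final ideal vector is therefore
$$\Big(\prod_{j=1}^h\langle a_{u_{j-1}},a_{u_j'}\rangle\Big)\,y_i.\tag{8}$$
The coefficient equals 1 for the target. Its absolute value is at most 1 always, and at most $\mu^h$ for a faint leaf.

For part 2, the normalized targets and closing vectors form a matrix within $1/2k$ of the identity in spectral norm. Its determinant is at least $(1-1/2k)^k\ge1/2$.

For part 3, multiply the coordinates $y_i$ of the $g$ trees by $\mu^{-h}$. Every normalized vector of $S$ then has length at most $1+1/2k^2$, and Hadamard's inequality gives the bound.

For part 4, the first $k$ vectors have volume $\epsilon^k$, and $\mathrm{OPT}(V_n)\le2U\le2\epsilon^{-kn_0}$. Since $\log(1/\epsilon)=O(k\log k)$, we get $k+\log\Delta\le k^3n_0$. Also $n\le n_0+2k\le k^3n_0$. ∎

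### C.2 Proof of Theorem 4.1

**Deterministic algorithms.** Let $B_j=B=k^6m$ for all $j$, and make every leaf present. When a node is finished, point it to a child below which the algorithm holds no leaf. Such a child exists because $B>m$, and part 1 of Lemma C.1 allows the choice to be made at this time. Every leaf held at the end is then faint. By parts 2 and 3 of the lemma, the ratio is at least $\mu^{-hk/2}/4$.

For part 2 of the theorem, take $\mu=1/2$ and $h=\lfloor k/(64\ln B)\rfloor$. For small $c_0$ we have $h\ge3$ and $h=\Omega(k/\log m)$, which gives ratio $2^{\Omega(k^2/\log m)}$. By (8), the normalized $y_1$-coordinate is at least $1/2$ on the first target, and at most $2\mu^h$ in absolute value on every held vector. Thus $\rho\ge2^{h-2}$.

For part 3, take $\mu=k^{-1/6}$ and $h=\lfloor\ell/2\rfloor$. Then $k^4B^h\le m^{2h}\le m^\ell$, so $n$ and $k+\log\Delta$ are as required. Also $h\ln B\le\sqrt k$, so (7) holds. The ratio is $k^{\Omega(k\ell)}$.

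**Randomized algorithms.** Under the hypotheses of part 3, let $h$ be the largest integer with $2h(2^h-1)\le\ell$. Then $1\le h\le\log k$ and $h=\Omega(\log\ell)$. Put
$$\mu=k^{-1/6},\qquad L=hk^hm,\qquad B_j=L^{2^{h-j}}.$$
Since $k^4L\le m^{2h}$, we have $k^4\prod_jB_j=k^4L^{2^h-1}\le m^\ell$. In particular $\ln B_1\le\sqrt k$, and (7) holds.

Make every leaf present, and choose the pointers independently and uniformly. Call a node *lucky* if, when it is finished, the algorithm holds a leaf below the child it points to. A pointer is independent of everything the algorithm has seen by then. So a node of height $j$ is lucky with conditional probability at most $m/B_j$.

A tree has $\prod_{i>j}B_i=B_j/L$ nodes of height $j$. Conditioned on the earlier trees, it therefore contains a lucky node with probability at most $hm/L=k^{-h}$. In a tree with no lucky node, every leaf held at the end is faint. If $g$ counts such trees, Lemma C.1 gives
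$$\mathbb E[\mathrm{OPT}(S_n)]\le2U\,\mathbb E[\mu^{hg}]\le2U(\mu^h+k^{-h})^{k'}\le U\,k^{-\Omega(hk)}.$$
The same bound holds for some fixed choice of pointers, while $\mathrm{OPT}(V_n)\ge U/2$ for every choice. This completes part 3. Part 1 follows by taking memory $\lfloor2^{k^{1/4}}\rfloor$ and $\ell=k^{1/4}$.

**Forgetful algorithms.** Use either parameter choice from the deterministic case, with independent uniform pointers. Put a bit on every edge, and let a leaf be present exactly when all bits on its path are 1. Edges that are not pointers get independent uniform bits. We compare two distributions.

- In $\mathcal D_0$, every pointer edge has bit 0. All present leaves are faint, so $\mathrm{OPT}(V_n)\le2\mu^{hk'}U$.
- In $\mathcal D_1$, the $hk'$ edges on the paths to the targets have bit 1, and the other pointer edges have bit 0. So $\mathrm{OPT}(V_n)\ge U/2$.

Pass from $\mathcal D_0$ to $\mathcal D_1$ by switching the $hk'$ bits one at a time, from the root downward in each tree. We show that each switch changes the distribution of the output by at most $2k^{-5/2}$ in total variation. The argument is the standard one for the Index problem.

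Suppose the switch concerns the pointer edge of a node $u$. Condition on the algorithm's coins and on the pointers of the ancestors of $u$, which identify $u$. Condition also on all remaining pointers and bits, except the pointer $I$ of $u$ and the bits $z\in\{0,1\}^B$ on its child edges. Nothing below $u$ has been switched, so the conditioned data are independent of $(I,z)$. In the two distributions being compared, $I$ is uniform, and $z$ is uniform subject to $z_I=0$ or to $z_I=1$.

By part 1 of Lemma C.1, the state $W$ of the algorithm when $u$ is finished is a function of $z$ alone. The rest of the stream is a function of $I$ alone. Each held vector is either zero or determined by its position, so $W$ can be written in $2mk$ bits.

For uniform $z$, the mutual informations between $W$ and the individual bits $z_i$ sum to at most $2mk$. By Pinsker's inequality and concavity, the total variation distance between $W\mid z_i=0$ and $W\mid z_i=1$, averaged over $i$, is at most
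$$\sqrt{4mk/B}=2k^{-5/2}.$$
The output is a function of $(W,I)$, which proves the bound for one switch.

There are at most $k^2$ switches. Under $\mathcal D_0$ the output never has volume above $2\mu^{hk'}U$, so under $\mathcal D_1$ it does so with probability at most $2/\sqrt k<1/2$. Any approximation factor achieved with probability $1/2$ is therefore at least $\mu^{-hk'}/4$, as in the deterministic case. This proves part 4. ∎
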